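\documentclass[10pt,letterpaper,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Close to Gaussian Can a Counterexample to the Gaussian Completely Monotone Conjecture Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian completely monotone conjecture fails for Gaussians carrying a
small periodic modulation. We determine how small the modulation can be.
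Among all $2\pi$-periodic modulations of a Gaussian of variance at least
$20m$, the least relative amplitude that produces a wrong sign by order $m$
is $(4+o(1))(2/3)^m$. Two frequencies suffice to attain it. Without
periodicity we show that the threshold is still exponential in $m$, although
we do not identify the base. In every dimension, the conjecture holds through
order $m$ for densities whose ratio to the standard Gaussian is uniformly
within $100^{-m}$ of one. On the line, the least condition number of a
log-concave density that fails by a large order $m$ lies between $1+c^m$ and
$1+Cm^2(2/3)^m$, with absolute constants $c,C>0$.
\end{abstract}

\section{Introduction}

Write $P_t=e^{t\Delta/2}$ and, for a probability density $f$ on $\R^d$, put
\[
 \cH_f(t)=\int (P_tf)\log(P_tf)\dd x .
\]
We say that $f$ satisfies $\CM_m$ if
\begin{equation}
 (-1)^k\cH_f^{(k)}(t)\ge0,\qquad 1\le k\le m,\quad t>0.
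 \label{eq:cm}
\end{equation}
Cheng and Geng \cite{CG} conjectured that this holds for every $m$. Zou, Fan,
Gao, and Wang \cite{ZFGW} showed that it fails at each large order $m$ for a
Gaussian multiplied by $1+2^{-m/4}\cos x+2^{-m}\cos2x$. These counterexamples
approach a Gaussian as their order grows. We ask how fast such an approach
can be, and whether more frequencies would make it faster.

Let $\gamma_\kappa$ be the centered Gaussian density with covariance
$\kappa^{-1}I$, and let $\gamma=\gamma_1$. Define $\eps_m(\kappa)$ as the
infimum of $\|u\|_\infty$ over all bounded $2\pi$-periodic $u$ for which
$(1+u)\gamma_\kappa$ is a probability density on $\R$ violating $\CM_m$.

\begin{theorem}
\label{thm:main}
As $m\to\infty$, uniformly over $0<\kappa\le1/(20m)$,
\begin{equation}
 \eps_m(\kappa)=(4+o(1))\,(2/3)^m .
 \label{eq:main}
\end{equation}
This value is asymptotically attained by densities proportional to
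$\gamma_\kappa(x)(1+a\cos Nx+2^{-m}a\cos2Nx)$ with $N$ an integer. The same
threshold holds for densities $1+u$ under the heat flow on the circle.
\end{theorem}

The next two results drop periodicity. They show that no construction
approaches the Gaussian faster than exponentially, either in density ratio
or, on the line, in curvature.

\begin{theorem}
\label{thm:ratio}
Let $d,m\ge1$. A probability density $f$ on $\R^d$ with
$\|f/\gamma-1\|_\infty\le100^{-m}$ satisfies $\CM_m$. If also
$\int|x|^2f\le d$, it satisfies McKean's bound
\begin{equation}
 (-1)^k\cH_f^{(k)}(t)\ge\frac{d\,(k-1)!}{2(1+t)^k},
 \qquad 1\le k\le m,\quad t>0.
 \label{eq:mckean}
\end{equation}
Conversely, for fixed $d$ and $m\to\infty$, some smooth strictly log-concave
density with $\|f/\gamma-1\|_\infty\le(4+o(1))(2/3)^m$ violates $\CM_m$.
\end{theorem}

For a positive $C^2$ density on $\R$ with $\inf(-\log f)''>0$, the
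\emph{condition number} is $\sup(-\log f)''/\inf(-\log f)''$.

\begin{theorem}
\label{thm:curv}
There are absolute constants $c,C>0$ with the following properties. For all
$m\ge1$, every density on $\R$ with condition number at most $1+c^m$
satisfies $\CM_m$. For all large $m$, some smooth density on $\R$ with
condition number at most $1+Cm^2(2/3)^m$ violates $\CM_m$.
\end{theorem}

Thus the first order at which failure is possible within distance $\delta$ of
the Gaussian is $\Theta(\log(1/\delta))$, in either sense. We do not know
whether $2/3$ is the optimal base in Theorems~\ref{thm:ratio}
and~\ref{thm:curv}.

Earlier positive results concern the first few orders. Costa's inequality
\cite{Costa} gives $\CM_2$ in every dimension. The property $\CM_4$ holds on
the line \cite{CG}, and $\CM_3$ holds for $d\le4$ \cite{GYG}. Log-concave
densities satisfy $\CM_5$, by \cite{ZAG} on the line and by \cite{Wang} in
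general. The stronger bound~\eqref{eq:mckean} goes back to McKean
\cite{McKean}.

Gu and Sellke \cite{GS} disproved the conjecture at order five, and deduced
that some log-concave density fails at an unspecified order. Gaussian windows
were used in \cite{Hex} to disprove log-convexity of Fisher information in
the plane. The closest work is \cite{ZFGW}. Its examples have amplitude
asymptotic to $2^{-m/4}\approx0.84^m$, and their condition numbers tend to
$9/7$. We take from that paper the two-frequency ansatz, the entropy series,
and the exact evolution of a windowed periodic function. Our examples differ
from theirs only in the choice of parameters.

The main contribution here is in the opposite direction. We know of no
earlier result giving~\eqref{eq:cm} to arbitrary order from a bound on the
density ratio or the condition number. Continuity does not give it, because
$\cH_f^{(m)}(0)$ involves $m$ derivatives of $f$, which these hypotheses do
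not control. The analogous local statement is false for the
Ball--Nayar--Tkocz entropy concavity conjecture \cite{Luo}; see \cite{Abu}
for related positive results near the Gaussian.

\noindent\textbf{\textit{Proof strategy.}}\
On the circle, expand the signed $m$th entropy derivative in powers of $u$.
The quadratic term is $\frac12\|u^{(m)}\|_2^2$. Relative to it, the term of
degree $\ell$ is at most about $(\ell/2)^m\|u\|_\infty^{\ell-2}$, so only the
cubic term competes at amplitude $(2/3)^m$. The cubic term is carried by
frequency triples near $(N,N,-2N)$, where $N$ may vary from point to point.
We read $N$ off a maximal function. Chebyshev alternation and the three-lines
theorem then give the exact constant.

A Gaussian interpolation formula moves this estimate to the line.
Theorems~\ref{thm:ratio} and~\ref{thm:curv} follow from weighted
Gagliardo--Nirenberg inequalities whose constants are only exponential in the
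order.

\section{The Derivative Formula}
\label{sec:formula}

We have $\cH_f(t+s)=\cH_{P_tf}(s)$. Translations and dilations change an
entropy profile only by an additive constant and a rescaling of time. To
prove~\eqref{eq:cm}, it therefore suffices to work at time zero with a
normalized copy of $P_tf$. Throughout, $C$ denotes an absolute constant that
may vary between occurrences.

Let $X$ have density $f=F\gamma$, let $Z$ be an independent standard
Gaussian, and put $r=1/(1+t)$. Then $\sqrt r\,(X+\sqrt tZ)$ has density
$(P_{1-r}F)(\sqrt r\,x)\gamma(x)$. Set
\[
 \cR(r)=\int(P_{1-r}F)\log(P_{1-r}F)\,\gamma_{1/r},
 \qquad V=\int|x|^2f-d .
\]
This is the relative entropy of the rescaled law, so
\[
 \cH_f(t)=\cR(r)-\frac d2\log\bigl(2\pi e(1+t)\bigr)-\frac{V}{2(1+t)} .
\]
Whenever $\cR$ is smooth up to $r=1$, the chain rule gives
\begin{equation}
 (-1)^m\cH_f^{(m)}(0)=\sum_{k=1}^mc_{m,k}\cR^{(k)}(1)
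 +\frac{(m-1)!}2(d-mV),
 \qquad c_{m,k}=\frac{m!}{k!}\binom{m-1}{k-1}.
 \label{eq:lah}
\end{equation}
The $c_{m,k}$ are the Lah numbers. They relate rising and falling factorials
by $n^{\overline m}=\sum_kc_{m,k}n^{\underline k}$.

For smooth $u$, define
\[
 B_{k,\ell}u(x)=\Bigl(\sum_{1\le i<j\le\ell}\nabla_i\cdot\nabla_j\Bigr)^k
 u(x_1)\cdots u(x_\ell)\Big|_{x_1=\dots=x_\ell=x},
 \qquad
 B_ku=\sum_{\ell\ge2}\frac{(-1)^\ell}{\ell(\ell-1)}B_{k,\ell}u .
\]
In particular $B_{k,2}u=|\nabla^ku|^2$, where $|\cdot|$ is the
Hilbert--Schmidt norm. In general, $B_{k,\ell}u$ is a sum of $\binom\ell2^k$
tensor contractions in which each index joins two different factors. By
Cauchy--Schwarz, each contraction is bounded by a product
\begin{equation}
 \prod_{i=1}^\ell|\nabla^{k_i}u|,\qquad 0\le k_i\le k,\qquad\sum_ik_i=2k .
 \label{eq:product}
\end{equation}

\begin{lemma}[Gaussian interpolation]
\label{lem:price}
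Let $F=1+u$, where $\|u\|_\infty<1$ and all derivatives of $u$ are bounded.
Then $\cR$ is smooth up to $r=1$, and $\cR^{(k)}(1)=\int(B_ku)\gamma$ for
$k\ge1$.
\end{lemma}

\begin{proof}
Use the series
$(1+y)\log(1+y)=y+\sum_{\ell\ge2}(-y)^\ell/(\ell(\ell-1))$. The linear term
contributes a constant to $\cR$. For independent standard Gaussians $Z_i$,
\[
 \int(P_{1-r}u)^\ell\gamma_{1/r}
 =\mathbb E\prod_{i=1}^\ell u\bigl(\sqrt r\,Z_0+\sqrt{1-r}\,Z_i\bigr).
\]
By Gaussian integration by parts (Price's theorem \cite{Price}), each
derivative in $r$ inserts $\sum_{i<j}\nabla_i\cdot\nabla_j$ in the
expectation. For fixed $k$ and $u$, the $k$th derivative is
$O(\ell^{2k}\|u\|_\infty^{\ell-2k})$ as $\ell\to\infty$, uniformly in $r$.
This permits termwise differentiation.
\end{proof}

\section{The Periodic Threshold}
\label{sec:periodic}

In this section $u$ is real, smooth, nonconstant, and $2\pi$-periodic, and
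$\avg{\cdot}$ is the mean over a period. Put
\[
 \eps=\|u\|_\infty,\qquad Q_k=\avg{|u^{(k)}|^2},\qquad
 T_{k,\ell}=\avg{B_{k,\ell}u}
 =\sum_{n_1+\dots+n_\ell=0}\Bigl(\frac{|n|^2}2\Bigr)^k\prod_i\hat u(n_i).
\]
Thus $T_{k,2}=Q_k$, and $\avg{B_ku}$ is the signed $k$th derivative at time
zero of the entropy of $1+u$ on the circle.

Let $D=-\ii\partial_x$, and let $M$ be the uncentered Hardy--Littlewood
maximal operator. It is bounded on $L^p(\T)$ for $p>1$. We repeatedly use an
elementary kernel bound. If a symbol $\sigma$ is supported in an interval of
length $O(w)$ and $|\sigma^{(i)}|\le Aw^{-i}$ for $0\le i\le2$, then two
integrations by parts bound its kernel by
\begin{equation}
 CAw(1+w|y|)^{-2}.
 \label{eq:kernel}
\end{equation}
Hence $|\sigma(D)v|\le CA\,Mv$. The same bound holds for $\mu*|\sigma(D)v|$
when $\mu$ is a symmetric decreasing probability density. A two-variable
symbol with the corresponding mixed derivative bounds has its kernel bounded
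by a product of two such functions.

Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\Z}\chi(\cdot-j)=1$. Given the
order $k$, let $\chi_j(\xi)=\chi(k\log\xi-j)$ for $\xi>0$, and
$\chi_j(\xi)=0$ otherwise. Applying~\eqref{eq:kernel} with $w=e^{j/k}/k$,
once to $u$ and once to $u^{(k)}$, gives
\begin{equation}
 |D^s\chi_j(D)u|\le Ce^{js/k}\min\{\eps,\,e^{-j}Mu^{(k)}\},
 \qquad0\le s\le k .
 \label{eq:piece}
\end{equation}
Summing over $j$ yields
$|u^{(s)}|\le Ck\,\eps^{1-s/k}(Mu^{(k)})^{s/k}$ for integers $0<s<k$. This
pointwise interpolation inequality, of the kind studied in \cite{MS}, is
trivial for $s=0$ and $s=k$. By~\eqref{eq:product},
\begin{equation}
 \avg{|B_{k,\ell}u|}\le\binom\ell2^k(Ck)^\ell\eps^{\ell-2}Q_k .
 \label{eq:absolute}
\end{equation}

Cancellation improves the base $\binom\ell2$. On
$\Sigma=\{\xi\in\R^\ell\setminus\{0\}:\sum_i\xi_i=0\}$, put
\[
 \rho(\xi)=\frac{|\xi|^2}{2\max_{p<q}|\xi_p\xi_q|}.
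\]
If the two largest moduli among the $\xi_i$ are $x\ge1$ and $1$, then
$x\le\ell-1$. Consequently $\rho\le(x^2+\ell-1)/(2x)\le\ell/2$.

\begin{lemma}[Exponential rates]
\label{lem:rate}
Fix $\ell\ge3$, a smooth function $\Psi$ on $\Sigma$ homogeneous of degree
zero, and $\theta>\max_{\operatorname{supp}\Psi}\rho$. Then, for all $k\ge1$,
\[
 \Bigl|\sum_{n\in\Sigma\cap\Z^\ell}\Psi(n)
 \Bigl(\frac{|n|^2}2\Bigr)^k\prod_i\hat u(n_i)\Bigr|
 \le C_{\Psi,\theta}\,\theta^k\eps^{\ell-2}Q_k .
\]
\end{lemma}

\begin{proof}
We use the dyadic argument of Coifman and Meyer \cite{CMe}, with constants
depending on $\Psi$ and $\theta$. After a finite partition of unity on the
sphere and a relabeling, we may assume that
$|\xi|^2/2\le\theta'|\xi_1\xi_2|$ on the support of $\Psi$, with
$\theta'<\theta$. Up to sign, the sum is then the form with symbol
$\Psi(\xi)\bigl(|\xi|^2/(2\xi_1\xi_2)\bigr)^k$ applied to
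$(u^{(k)},u^{(k)},u,\dots,u)$.

This symbol is homogeneous of degree zero. Its derivatives of order at most
$\ell$ are $O(k^\ell\theta'^k)=O(\theta^k)$ on $1/2\le|\xi|\le2$. Each smooth
dyadic piece of it is therefore the Fourier transform, on the hyperplane, of
a function with $L^1$ norm $O(\theta^k)$. On the piece $|\xi|\asymp2^p$ we
also have $|\xi_1|\asymp|\xi_2|\asymp2^p$. Estimate the first two factors in
$L^2$ and the others in $L^\infty$. The piece contributes
$O(\theta^k)\eps^{\ell-2}\sum_{|n|\asymp2^p}n^{2k}|\hat u(n)|^2$, and we sum
over $p$.
\end{proof}

The constant in Theorem~\ref{thm:main} comes from the next estimate. For
$u=a\cos x+2^{-m}a\cos2x$ one has
\begin{equation}
 Q_m=a^2,\qquad T_{m,3}=\tfrac34(3/2)^ma^3,
 \label{eq:example}
\end{equation}
so the estimate cannot be improved.

\begin{lemma}[Sharp cubic estimate]
\label{lem:cubic}
As $m\to\infty$, uniformly in $u$,
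\[
 |T_{m,3}|\le\bigl(\tfrac34+o(1)\bigr)(3/2)^m\eps\,Q_m .
\]
\end{lemma}

\begin{proof}
Take $k=m$ in the definition of $\chi_j$, and put
\[
 g=u^{(m)},\qquad G=(M|g|^{3/2})^{2/3},\qquad J=\log(G/\eps),\qquad L=\log m .
\]
Then $Mg\le G$ and $\avg{G^2}\le CQ_m$. For $\nu\in\R$, let
$E_\nu=\{x:|J(x)-\nu|\le L\}$. Every $o(1)$ below depends only on $m$. Let
$h_j=D^{m/2}\chi_j(D)u$ and $h=\sum_jh_j$. By~\eqref{eq:piece},
\begin{equation}
 |h_j|\le C\sqrt{\eps G}\,e^{-|j-J|/2},\qquad |h|\le C\sqrt{\eps G}.
 \label{eq:hj}
\end{equation}

\textbf{\textit{The resonant triples.}}
A triple in $\Sigma$ has moduli $a\le b\le a+b$, and then
$\rho=1+a^2/(b(a+b))$. This equals $3/2$ only when $a=b$. Fix an even
$\psi\in C_c^\infty(-\frac14,\frac14)$ equal to one near zero. By
Lemma~\ref{lem:rate}, up to an error $o(1)(3/2)^m\eps Q_m$, the sum
$T_{m,3}$ equals
\[
 6\operatorname{Re}\sum_{a,b>0}\psi\bigl(\log\tfrac ab\bigr)
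 (a^2+ab+b^2)^m\,\hat u(a)\hat u(b)\overline{\hat u(a+b)} .
\]
With $y=\log(a/b)$, we have
\[
 \frac{a^2+ab+b^2}{a+b}=\frac32\sqrt{ab}\,e^{\beta(y)},\qquad
 0\le\beta(y)=\log\frac{1+2\cosh y}{3\cosh(y/2)}\le\frac{y^2}2 .
\]
Set $\omega(s)=\psi(s/m)e^{m\beta(s/m)}$ and
\[
 b_{jj'}(x)=\sum_{a,b>0}\chi_j(a)\chi_{j'}(b)(ab)^{m/2}
 \omega\bigl(m\log\tfrac ab\bigr)\hat u(a)\hat u(b)e^{\ii(a+b)x}.
\]
It suffices to prove that
\begin{equation}
 \Bigl|\sum_{j,j'}\avg{b_{jj'}\,g}\Bigr|\le\bigl(\tfrac18+o(1)\bigr)\eps Q_m .
 \label{eq:goal}
\end{equation}

The function $\omega-1$ and its first four derivatives are $O(e^{|s|/8})$ and
tend to zero locally uniformly. They are therefore $o(1)e^{|s|/4}$, uniformly
in $s$. The two-variable kernel bound, used as in~\eqref{eq:hj}, gives
\[
 |b_{jj'}-h_jh_{j'}|\le o(1)\,\eps G\,e^{-|j-J|/4-|j'-J|/4}.
\]
For large $m$, the spectrum of $b_{jj'}$ lies in $e^{j/m}[1.7,2.4]$. Choose
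$\zeta\in C_c^\infty(\frac32,3)$ with $0\le\zeta\le1$ and $\zeta=1$ on
$[1.7,2.4]$, and put $\Pi_\nu=\zeta(e^{-\nu/m}D)$. The sum
in~\eqref{eq:goal} equals $\avg W$, where
$W=\sum_{j,j'}b_{jj'}\overline{\Pi_jg}$. Differentiating the symbol in $\nu$
shows that $|\Pi_jg-\Pi_\nu g|\le C|j-\nu|G/m$. Hence
\begin{equation}
 |W|\le|h|^2|\Pi_\nu g|+o(1)\eps G^2\qquad\text{on }E_\nu .
 \label{eq:W}
\end{equation}

\textbf{\textit{Alternation.}}
Fix $\nu$, and put $N=e^{\nu/m}$ and $w=Nm^{-2/3}$. Let
$\varphi\in C_c^\infty(-1,1)$ be the Fourier transform of a fixed even
probability density. Let $K\ge0$ be the kernel of $\varphi(D/w)$, and set
$A_q=\varphi((D-qN)/w)u$. For $\vartheta\in\R$ and
$z_p=(p\pi-\vartheta)/N$, Poisson summation gives
\[
 \frac\pi N\sum_{p\in\Z}K(z_p)=1,\qquad
 \frac\pi N\sum_{p\in\Z}(-1)^pK(z_p)u(x-z_p)
 =2\operatorname{Re}\sum_{q=1,3,5,\dots}e^{\ii q\vartheta}A_q(x).
\]
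Choosing $\vartheta$ so that $e^{\ii\vartheta}A_1(x)\ge0$, we obtain
$|A_1|\le\eps/2+\sum_{q\ge3}|A_q|$.

Put $s=m/N$, and let $\mu(y)=s^{-1}\operatorname{sech}(\pi y/s)$, a
probability density. For $q\ge3$, the multiplier taking $g$ to $A_q$
satisfies~\eqref{eq:kernel} with $A=Cm^2((q-1)N)^{-m}$. Since
$N^{-m}G\le m\eps$ on $E_\nu$,
\begin{equation}
 \mu*|A_1|\le\frac\eps2+Cm^22^{-m}N^{-m}G
 \le\bigl(\tfrac12+o(1)\bigr)\eps\qquad\text{on }E_\nu .
 \label{eq:half}
\end{equation}

\textbf{\textit{Three lines.}}
Since $A_1$ is a trigonometric polynomial, $\log|A_1|$ is subharmonic and
bounded above on the strip $-s\le\operatorname{Im}z\le0$. Harmonic measure
from a point of the middle line is a translate of $\mu/2$ on each edge.
Jensen's inequality therefore gives
\begin{equation}
 |A_1(x-\ii s/2)|^2\le(\mu*|A_1|)(x)\,
 \bigl(\mu*|A_1(\cdot-\ii s)|\bigr)(x).
 \label{eq:three}
\end{equation}
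For $\alpha\in\{\frac12,1\}$, define
\[
 \sigma_\alpha(\xi)=\varphi\Bigl(\frac{\xi-N}w\Bigr)
 \exp\Bigl[\alpha m\Bigl(\frac\xi N-1-\log\frac\xi N\Bigr)\Bigr].
\]
Comparison of Fourier coefficients shows that
\[
 (N/e)^{m/2}A_1(\cdot-\ii s/2)=\sigma_{1/2}(D)h,\qquad
 (N/e)^m|A_1(\cdot-\ii s)|=|\sigma_1(D)g| .
\]
On the support of $\sigma_\alpha$, the exponent and its first two derivatives
in $\xi/w$ are $O(m^{-1/3})$. Thus $|\sigma_\alpha|\le1+o(1)$,
and~\eqref{eq:kernel} applies to $\sigma_\alpha$ with $A=C$.

As a function of $m\log\xi$, the symbol $1-\sigma_{1/2}$ vanishes at $\nu$,
and its first two derivatives are $O(m^{-1/3})$. Inserting it in $h_j$
multiplies the bound~\eqref{eq:hj} by $Cm^{-1/3}(1+|j-\nu|)$. After summing
over $j$, we get $|h-\sigma_{1/2}(D)h|\le o(1)\sqrt{\eps G}$ on $E_\nu$.
Now \eqref{eq:W}, \eqref{eq:half}, and~\eqref{eq:three} yield
\begin{equation}
 |W|\le\frac\eps2\bigl(\mu*|\sigma_1(D)g|\bigr)|\Pi_\nu g|+o(1)\eps G^2
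 \qquad\text{on }E_\nu .
 \label{eq:local}
\end{equation}

\textbf{\textit{Summation over scales.}}
Let $g_\nu=g$ where $\bigl|\log(|g|/\eps)-\nu\bigr|\le L+\sqrt L$, and let
$g_\nu=0$ elsewhere. Fix $x\in E_\nu$. Every discarded value of $|g|$ is
either less than $e^{-\sqrt L}G(x)$ or greater than $e^{\sqrt L}G(x)$. In the
second case, $|g|\le|g|^{3/2}(e^{\sqrt L}G(x))^{-1/2}$. Therefore
\[
 M(g-g_\nu)(x)\le2e^{-\sqrt L/2}G(x),
\]
and we may replace $g$ by $g_\nu$ in~\eqref{eq:local}.

The symbols of $\sigma_1(D)$ and $\Pi_\nu$ have disjoint supports in
$(0,\infty)$. Since $g_\nu$ is real, at most half of its energy lies at
positive frequencies. Hence
\[
 \avg{(\mu*|\sigma_1(D)g_\nu|)\,|\Pi_\nu g_\nu|}
 \le\tfrac12\avg{|\sigma_1(D)g_\nu|^2+|\Pi_\nu g_\nu|^2}
 \le\bigl(\tfrac14+o(1)\bigr)\avg{g_\nu^2}.
\]
Finally, $\int\mathbf 1_{E_\nu}\dd\nu=2L$ and
$\int g_\nu^2\dd\nu=2(L+\sqrt L)g^2$ pointwise.
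Integrate~\eqref{eq:local} over $E_\nu$, then over $\nu$, and divide by $2L$.
This gives $\avg{|W|}\le(\frac18+o(1))\eps Q_m$ and
proves~\eqref{eq:goal}.
\end{proof}

\begin{lemma}[Periodic threshold]
\label{lem:periodic}
Suppose that $\eps\le9(2/3)^m$. As $m\to\infty$, uniformly in $u$,
\begin{equation}
 \avg{B_mu}=\tfrac12Q_m-\tfrac16T_{m,3}+o(1)Q_m .
 \label{eq:expansion}
\end{equation}
For large $m$ and all $1\le k\le m$,
\begin{equation}
 |\avg{B_ku}|\le CQ_k,\qquad\avg{|B_ku|}\le70^mQ_k .
 \label{eq:upper}
\end{equation}
If $0<\eta<1$, $m\ge m_0(\eta)$, and $\eps\le4(1-\eta)(2/3)^m$, then
\begin{equation}
 \avg{B_ku}\ge\tfrac\eta4Q_k,\qquad1\le k\le m .
 \label{eq:coercive}
\end{equation}
\end{lemma}

\begin{proof}
For $4\le\ell\le12$, apply Lemma~\ref{lem:rate} with $\Psi=1$ and
$\theta=0.55\ell$. Since $\theta(2/3)^{\ell-2}<0.98$, we get
$T_{m,\ell}=o(1)Q_m$. For $\ell\ge13$,
\[
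 \binom\ell2(2/3)^{\ell-2}\le0.91\,(7/9)^{\ell-13},
\]
so~\eqref{eq:absolute} gives
$\sum_{\ell\ge13}\avg{|B_{k,\ell}u|}=o(1)Q_k$, uniformly over $k\le m$. This
proves~\eqref{eq:expansion}. It also proves the second bound
in~\eqref{eq:upper}, because $\binom{12}2=66$.

The hypotheses at order $m$ imply those at every order $k\le m$. For $k$
above a constant $k_0$, depending on $\eta$ in the case
of~\eqref{eq:coercive}, the two remaining bounds follow
from~\eqref{eq:expansion} and Lemma~\ref{lem:cubic} at order $k$. For
$k\le k_0$, \eqref{eq:absolute} gives $\avg{B_ku}=(\frac12+o(1))Q_k$ as
$m\to\infty$.
\end{proof}

\section{Bounded Perturbations in Every Dimension}
\label{sec:ratio}

Let $u$ be bounded on $\R^d$ together with all its derivatives, and put
$\eps=\|u\|_\infty>0$. Write $u=\sum_nu_n$ for its Hermite expansion, so that
$\cN u_n=nu_n$ with $\cN=-\Delta+x\cdot\nabla$. In this section $\|\cdot\|$
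is the norm of $L^2(\gamma)$. Then
$\|\nabla^ju\|^2=\sum_nn^{\underline j}\|u_n\|^2$. Set
$S_k=\sum_nn^k\|u_n\|^2$.

\begin{lemma}[Dimension-free interpolation]
\label{lem:GN}
Every product~\eqref{eq:product} satisfies
\[
 \int\prod_{i=1}^\ell|\nabla^{k_i}u|\,\gamma
 \le8k\,(12^k\eps/4)^{\ell-2}S_k .
\]
\end{lemma}

\begin{proof}
As in \cite{Led03}, we smooth $u$ at a scale depending on the level.
Mehler's formula and Bessel's inequality give
\[
 |\nabla^je^{-s\cN}u|\le\sqrt{j!}\,(e^{2s}-1)^{-j/2}\eps
 \le\bigl(k/(2s)\bigr)^{j/2}\eps,\qquad j\le k .
\]
Consider the polynomial
\[
 p(y)=\sum_{i=k}^{2k-1}\binom{2k-1}iy^i(1-y)^{2k-1-i}.
\]
It is divisible by $y^k$, and the moduli of its coefficients sum to at most
$8^{k-1}$. A union bound for the binomial distribution gives
$0\le1-p(y)\le\min\{1,(4(1-y))^k\}$ on $[0,1]$.

Put $v_\lambda=p(e^{-\cN/(4\lambda)})u$ for $\lambda>0$, and let
$A=12^k\eps/4$. Only times $s\ge k/(4\lambda)$ occur in $v_\lambda$. For
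$1\le j<k$, it follows that
\[
 |\nabla^jv_\lambda|\le8^{k-1}(2\lambda)^{j/2}\eps\le\tfrac12A\lambda^{j/2},
 \qquad
 \|\nabla^j(u-v_\lambda)\|^2
 \le\sum_nn^j\min\{1,(n/\lambda)^{2k}\}\|u_n\|^2 .
\]
Apply Chebyshev's inequality to the set
$\{|\nabla^ju|>A\lambda^{j/2}\}$ and integrate over levels. With $q=2k/j$,
\[
 \int|\nabla^ju|^q\gamma
 \le4kA^{q-2}\sum_nn^j\|u_n\|^2
 \int_0^\infty\lambda^{k-j-1}\min\{1,(n/\lambda)^{2k}\}\dd\lambda
 \le8kA^{q-2}S_k .
\]
The final bound also holds for $j=k$, and $\|u\|_\infty\le A$. H\"older's
inequality with exponents $2k/k_i$ completes the proof.
\end{proof}

\begin{proof}[Proof of the positive part of Theorem~\ref{thm:ratio}]
The rescaled flow of Section~\ref{sec:formula} does not increase
$\|f/\gamma-1\|_\infty$. It preserves the sign of $V$ and makes all
derivatives of $f/\gamma$ bounded. Since $100^{-m}\le100^{-k}$ for $k\le m$,
it suffices to treat order $m$ at time zero, with $f=(1+u)\gamma$ and $u$ as
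above.

Put $S=\sum_nn^{\overline m}\|u_n\|^2$. By Lemma~\ref{lem:price}, the terms
with $\ell=2$ contribute $S/2$ to the sum in~\eqref{eq:lah}. For $n\ge1$,
\[
 \frac{n^k}{k!}\le\binom{n+k-1}k\le\binom{n+m-1}m
 =\frac{n^{\overline m}}{m!},
\]
so $\sum_kc_{m,k}S_k\le2^{m-1}S$. Let $z=72^m\eps/4\le0.72^m/4$. By
Lemma~\ref{lem:GN} and the bound $\binom\ell2\le3^{\ell-2}$, the terms with
$\ell\ge3$ have total modulus at most
\[
 \frac{2m}3\sum_{\ell\ge3}z^{\ell-2}S\le\frac S4 .
\]
The sum in~\eqref{eq:lah} is thus nonnegative. Moreover,
$|V|=|\int(|x|^2-d)u\gamma|\le\sqrt{2d}\,\eps\le d/m$. This proves $\CM_m$.
When $V\le0$, the last term of~\eqref{eq:lah} is at least $d(m-1)!/2$, and
undoing the dilation gives~\eqref{eq:mckean}.
\end{proof}

\section{Gaussian Windows and the Extremal Examples}
\label{sec:window}

Let $v$ be smooth and $2\pi$-periodic with $\|v\|_\infty\le9(2/3)^m$. Let
$\lambda\le1/(10m)$, with $m$ large, and put
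$\Xi=\int(1+v)\gamma_\lambda$. Dilate the density
$\Xi^{-1}(1+v)\gamma_\lambda$ so that its window becomes $\gamma$. By
Lemma~\ref{lem:price}, the result satisfies
$\Xi\lambda^k\cR^{(k)}(1)=\int(B_kv)\gamma_\lambda$. Relative to normalized
measure on the circle, the periodization of $\gamma_\lambda$ is
$1+2\sum_{n\ge1}e^{-n^2/(2\lambda)}\cos nx=1+O(e^{-5m})$. Since
$70e^{-5}<1/2$, \eqref{eq:upper} gives
\begin{equation}
 \Xi\lambda^k\cR^{(k)}(1)=\avg{B_kv}+O(2^{-m})\avg{|v^{(k)}|^2},
 \qquad1\le k\le m .
 \label{eq:transfer}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $0<\eta<1$ and let $m$ be large in terms of $\eta$.

\textbf{\textit{Below the threshold.}}
Let $X$ have density $(1+u)\gamma_\kappa$, where $u$ is periodic and
$\|u\|_\infty\le4(1-\eta)(2/3)^m$. Fix $t>0$. As in \cite{ZFGW}, completing
the square shows that $(X+\sqrt tZ)/(1+\kappa t)$ has density
$(1+v)\gamma_\lambda$, where
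\[
 v=P_\tau u,\qquad\tau=\frac t{1+\kappa t},\qquad
 \lambda=\kappa(1+\kappa t),\qquad
 \tau+\frac1\lambda=\frac1\kappa\ge20m .
\]
Suppose first that $1/\lambda\ge10m$. Then \eqref{eq:coercive}
and~\eqref{eq:transfer} give $\cR^{(k)}(1)\ge0$ for all $k\le m$. Also
$m|V|\le\sqrt2\,m\|v\|_\infty\le1$. Thus~\eqref{eq:lah} gives the correct
sign at every order up to $m$.

Otherwise $\tau\ge10m$. Since $\int v\gamma_\lambda=0$, the norm
$\|v\|_\infty$ is at most the oscillation of $v$. Hence
\[
 \|v\|_\infty\le4\|u\|_\infty\sum_{n\ge1}e^{-n^2\tau/2}\le100^{-m},
\]
and Section~\ref{sec:ratio} applies. On the circle, we simply
apply~\eqref{eq:coercive} to $P_tu$.

\textbf{\textit{Above the threshold.}}
Take
\[
 v=a\cos x+2^{-m}a\cos2x,\qquad a=4(1+\eta)(2/3)^m .
\]
By \eqref{eq:example} and~\eqref{eq:expansion},
$\avg{B_mv}=(-\eta/2+o(1))a^2$. This settles the circle.

On the line, let $\lambda\le1/(2m^2)$, and let $f$ be the dilated density
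in~\eqref{eq:transfer}. For $k\le m$ we have $\avg{|v^{(k)}|^2}\le a^2$ and
$c_{m,k}\le m^{2(m-k)}$. Moreover, $m!\lambda^m\le m^{-m}=o(a^2)$. Equations
\eqref{eq:lah}, \eqref{eq:upper}, and~\eqref{eq:transfer} now give, uniformly
in $\lambda$,
\begin{equation}
 \Xi\lambda^m(-1)^m\cH_f^{(m)}(0)
 =\Bigl(-\frac\eta2+O(\lambda m^2)+o(1)\Bigr)a^2 .
 \label{eq:negative}
\end{equation}
This is negative whenever $\lambda\le c_1\eta m^{-2}$, for a small absolute
constant $c_1>0$. By continuity, the sign is also wrong at small positive
times. Since $\Xi=1+o(a)$, we have $\|f/\gamma-1\|_\infty=(1+o(1))a$.

Given $\kappa$, choose an integer $N$ with
$\lambda=\kappa/N^2\le c_1\eta m^{-2}$. The density
$\Xi^{-1}(1+v(Nx))\gamma_\kappa(x)$ is a dilate of $f$, so it violates
$\CM_m$. Letting $\eta\to0$ proves~\eqref{eq:main}.
\end{proof}

The same examples give the converse statements in Theorems~\ref{thm:ratio}
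and~\ref{thm:curv}. Take $\lambda=c_1\eta m^{-2}$. Since
$(\log(1+v))''=O(a)$, the density $f$ is strictly log-concave for large $m$,
with condition number $1+O(a/\lambda)$. For $\eta=1/2$ this is
$1+O(m^2(2/3)^m)$. Tensoring $f$ with $d-1$ standard Gaussians adds
$(d-1)(m-1)!/2$ to the signed derivative, which is negligible
in~\eqref{eq:negative} for fixed $d$. As $\eta$ is arbitrary, this completes
the proof of Theorem~\ref{thm:ratio}.

\section{Log-Concave Densities of Small Condition Number}
\label{sec:curv}

A small condition number does not bound $f/\gamma$, so we expand in
derivatives of $\log(f/\gamma)$ instead. This requires an interpolation
inequality with weight $f$.

\begin{lemma}[Weighted interpolation]
\label{lem:weighted}
Let $f$ be a density on $\R$ with $1\le(-\log f)''\le2$, and let $w$ be smooth
with $|w|\le\delta\le1$. Suppose that $\ell\ge3$, $m\ge1$,
$0\le j_i\le n\le m$, and $\sum_{i=1}^\ell j_i=2n$. Then
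\[
 \int\prod_{i=1}^\ell|w^{(j_i)}|\,f
 \le(C^m\delta)^{\ell-2}\Bigl(\int|w^{(n)}|^2f+m^n\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $n\ge1$ and $\delta>0$. Let $I$ be a bounded interval of
length at least $2\sqrt m$, and put $M_I=M(\mathbf 1_Iw^{(n)})$. Fix $x\in I$
and $\lambda\ge\sqrt m$. Then $x$ is an endpoint of a subinterval of $I$ of
length $h=m/\lambda$. On that subinterval, the Taylor polynomial of $w$ at
$x$ of degree $n-1$ is bounded by $\delta+h^nM_I(x)/(n-1)!$.

By Markov's inequality, a polynomial of degree at most $n$ bounded by one on
$[0,1]$ has coefficients of modulus at most $6^n$. Using $j!\le m^j$ and
$m^n/(n-1)!\le me^m$, we obtain
\[
 |w^{(j)}(x)|\le C^m\lambda^j\bigl(\delta+\lambda^{-n}M_I(x)\bigr),
 \qquad0\le j\le n,
\]
where the case $j=n$ is trivial. Choose
$\lambda^n=\max\{m^{n/2},M_I(x)/\delta\}$ and multiply these bounds. The
maximal theorem gives
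\[
 \int_I\prod_i|w^{(j_i)}|
 \le C^{m\ell}\delta^{\ell-2}\int_I\bigl(|w^{(n)}|^2+m^n\bigr).
\]

Let $x_0$ be the mode of $f$, and set $\tilde f=\min\{f,e^{-m}f(x_0)\}$. Then
$\tilde f\le f\le e^m\tilde f$. Since $f(x)\ge f(x_0)e^{-(x-x_0)^2}$, every
nonempty set $\{\tilde f>s\}$ with $s>0$ is an admissible interval $I$.
Integrate over $s$ and use $\ell\le3(\ell-2)$.
\end{proof}

\begin{proof}[Proof of the positive part of Theorem~\ref{thm:curv}]
Suppose that $\alpha\le(-\log f)''\le\alpha(1+\delta)$, with
$\delta=c^m<1$. For $Y=X+\sqrt tZ$,
\[
 (-\log P_tf)''(y)=t^{-1}-t^{-2}\operatorname{Var}(X\mid Y=y).
\]
By the Cram\'er--Rao and Brascamp--Lieb \cite{BL} inequalities, this variance
lies between $(\alpha(1+\delta)+1/t)^{-1}$ and $(\alpha+1/t)^{-1}$. Hence the
flow does not increase the condition number. Higher derivatives of
$\log P_tf$ are multiples of cumulants of the same strongly log-concave
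conditional law. They are therefore bounded in $y$, locally uniformly in
$t>0$, which justifies the differentiations below.

We may thus work at time zero and order $m$, with $f=e^\phi\gamma$ centered
and $-\delta\le\phi''\le0$. The Brascamp--Lieb inequality then gives $V\le0$.

We use a recursion of the kind found in \cite{Led16}. Extend $\phi$ to
$\phi(\tau,\cdot)=\log P_\tau e^\phi$, where $\tau=1-r$, and write
$\phi_j=\partial_x^j\phi$. The weight $\gamma_{1/(1-\tau)}$ solves the
backward heat equation. Consequently,
\[
 \partial_\tau\int Ue^\phi\gamma_{1/(1-\tau)}
 =\int(\cD U)e^\phi\gamma_{1/(1-\tau)},
 \qquad\cD=\partial_\tau-\tfrac12\partial_x^2-\phi_1\partial_x .
\]
So $\cR^{(k)}(1)=\int U_kf$, where $U_k=(-\cD)^k\phi$. From
$\partial_\tau\phi=\frac12(\phi_2+\phi_1^2)$ we get
$U_1=\frac12\phi_1^2$ and $U_2=\frac12\phi_2^2$. For $j\ge1$ we also get
\[
 \cD\phi_j=\frac12\sum_{i=1}^{j-1}\binom ji\phi_{i+1}\phi_{j-i+1},
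 \qquad
 \cD(U\tilde U)=U\,\cD\tilde U+\tilde U\,\cD U-U'\tilde U' .
\]

Thus $-\cD$ acts on a monomial in two ways. It splits one factor into two
without raising the largest index, or it raises the indices of two different
factors by one. A monomial of $U_k$ with $\ell$ factors comes from $U_2$ by
$\ell-2$ splits and $n=k-\ell$ raises. For $\ell=2$ this gives
$\frac12\phi_k^2$. For $3\le\ell\le k$, with $w=\phi_2$, it gives monomials
$\prod_iw^{(j_i)}$ with $0\le j_i\le n$ and $\sum_ij_i=2n$.

For $k\le m$, a split multiplies the sum of the absolute coefficients by at
most $m2^m$. A raise multiplies it by at most $\binom\ell2\le3^{\ell-2}$.
There are at most $m^{\ell-2}$ orders in which to perform the operations. The
monomials with $\ell$ factors therefore have total absolute coefficient at
most $(m^26^m)^{\ell-2}$. With $I_k=\int\phi_k^2f$,
Lemma~\ref{lem:weighted} yields
\[
 \cR^{(k)}(1)\ge\frac12I_k
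 -\sum_{\ell=3}^k(C^m\delta)^{\ell-2}\bigl(I_{k-\ell+2}+m^k\bigr).
\]
Finally, $c_{m,k}\le m\,c_{m,k-1}$ for $k\ge2$, and
$\sum_kc_{m,k}m^k\le(2e)^mm!$. Put $S=\sum_kc_{m,k}I_k$. After enlarging $C$,
\eqref{eq:lah} gives
\[
 (-1)^m\cH_f^{(m)}(0)\ge\frac{S+(m-1)!}2
 -\bigl(S+(2e)^mm!\bigr)\sum_{\ell\ge3}(C^m\delta)^{\ell-2}.
\]
The right side is nonnegative for every $m$ once $c$ is small enough.
\end{proof}

\end{document}
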